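# Eddy: The Collateral Cost of Differential Privacy against Colluding Payment Relays

Claude

*Autonomous unpublished manuscript*

## Abstract

A relay in a payment channel network (PCN) sees the balances of its own channels, so colluding relays can follow a payment by matching balance changes. Twilight gives differential privacy against clients that probe channels, and leaves this stronger attack open. We determine when the attack can be stopped and, up to logarithmic factors, how much collateral that takes. Our model has synchronous rounds, a static coalition, no per-payment fees, and ideal primitives for private aggregation and atomic channel updates.

We present Eddy, which moves real coins around random cycles without changing anyone's wealth. Consider any network with $n$ nodes that runs for $T\ge2$ rounds on routes of at most $l$ hops. Eddy hides a payment of up to one coin from every coalition of $k$ nodes that does not separate payer from payee. The standard deviation of the noise on each channel is

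$$O\Big(\big(\sqrt l+\sqrt k\,\log(2n/k)\big)\cdot\log T\cdot\sqrt{\log(2/\delta)}\,/\,\varepsilon\Big),$$

however many channels the coalition holds. No protocol hides a payment from an attacker that sees all the balances across a cut between payer and payee. Each of $\sqrt l$, $\sqrt k$ and $\log n$ is necessary on some network. With its covariance chosen by a semidefinite program, Eddy's root-mean-square overhead is within a factor $O(\sqrt{\log(2/\delta)})$ of that of every protocol, on every network, for $\delta\le\varepsilon\le1/8$.

## 1 Introduction

Payment channel networks keep payments off the blockchain by passing them through relays. A payment still leaves a trace, since it shifts the balance of each channel on its route. Outsiders can recover these shifts by probing [15], and relays read them directly.

Dotan, Tochner, Zohar and Gilad addressed the outsiders with Twilight [7]. A Twilight relay adds noise to its decision to carry a payment, and thereby answers probes with differential privacy. The true balances stay exact, so two cooperating relays that see the same amount pass have traced the payment. The authors place this attacker outside their model. They point to existing techniques for unlinking a payment's lock and its timing, and single out correlated balance changes as the remaining challenge.

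Noise that misleads a relay has to be made of real coins. Since nobody should gain or lose money through it, it must flow in cycles. Channels then need collateral to absorb it. The noise must also be fixed without knowing which relays are corrupt, and a single corrupt hub may watch half of all channels. The natural choice is independent noise of equal variance on every channel, conditioned to balance at each node. It can require noise of order $\sqrt n$ against just one relay (§5).

We present Eddy, which brings this down to order $\sqrt k\log n$ against $k$ relays on every topology. A payment can be hidden if the noise could plausibly have carried it along a detour that avoids the coalition. There are about $n^k$ coalitions, and their detours may be very long. We show that every coalition has a detour made of few segments from one fixed collection, and that each channel lies in few of these segments. Eddy attaches its noise to the segments. Each payment settles in the round in which it is admitted.

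In the model of §3, our contributions are:

- **A feasibility criterion.** A payment can be hidden exactly when payer and payee are joined by channels that the attacker does not see (§6.2).
- **A mechanism for every topology.** Its cost does not depend on the degrees of the corrupt relays or on the length of the detours around them (Theorem 4).
- **Protection for users with a single relay.** While suitable virtual channels stay open, Eddy hides payments between honest users even if all relays collude (Corollary 2).
- **Lower bounds for all protocols.** One graph parameter determines the optimal overhead on each network, up to the factor $O(\sqrt{\log(2/\delta)})$ (Theorem 6). We find its worst case up to a factor $O(\log(2n/k))$ (Theorem 7).

## 2 A Primer on Balances and Circulations

**Flows.** A PCN is a connected graph $G=(V,E)$ with $n$ nodes. Its edges are channels, and parallel channels are allowed. Orient each channel arbitrarily. A *flow* is a vector in $\mathbb R^E$ that lists the net number of coins moved along each channel. We identify a directed path with its flow, whose entries lie in $\{0,\pm1\}$. We write $x_F$ for the restriction of $x$ to $F\subseteq E$, and $\|\cdot\|$ for the Euclidean norm.

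**Payments.** A *route* is a simple path $P$ of at most $l$ channels from payer to payee. A payment of $m\le1$ coins is the flow $mP$. Let $f(t)$ be the sum of all payments in rounds $1,\dots,t$. In an ordinary PCN, $f(t)$ is the change in balances since the channels opened.

**Circulations.** A *circulation* is a flow with zero net outflow at every node. Adding one changes balances and preserves everyone's wealth. PCNs already use circulations to refill depleted channels [2, 16].

## 3 Overview

After each round $t\le T$, a protocol outputs two flows. The *true balances* $x(t)$ are the ones that channel endpoints sign. The *advertised balances* $y(t)$ are public and are used to admit payments. Both start at zero.

### 3.1 Threat model

**Probing clients.** We give the attacker all of $y(t)$. Probes are answered from $y$, so they reveal nothing further.

**Colluding relays.** The attacker also sees $x_F(t)$ for a fixed set $F$ of *observed* channels, which the protocol does not know. Its *view* is the sequence of pairs $(x_F(t),y(t))$.

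Our main case is the following. A known connected subgraph $G_0$ consists of the channels whose balances only their endpoints see. The attacker corrupts a set $S$ of at most $k$ nodes of $G_0$. It observes every channel that touches $S$ and every channel outside $G_0$. The reader may take $G_0=G$ until §6.3. We say that $S$ *separates* two nodes unless they lie in the same component of $G_0-S$.

**Scope.** We study what balances reveal. The primitives that compute and install them are treated as ideal (§4.3). All nodes take part in every round. Relays are compensated independently of individual payments, since a per-payment fee would itself reveal the payment.

### 3.2 Goals

**Integrity.** The flow $x(t)-f(t)$ must always be a circulation, so that every node owns exactly what it would own in an ordinary PCN. We require this of every protocol in the paper.

**Privacy.** We use differential privacy for one payment, as Twilight does. Fix a route $P$ and a round $t_0$. An arbitrary randomized strategy picks each round's other payments from the view so far. In round $t_0$ it also picks an amount $m\in[0,1]$ for Alice. A protocol *hides $P$ from $F$* if, for every $t_0$, every strategy and every set $\mathcal O$ of views,

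$$\Pr[\mathcal O\mid\text{Alice pays }mP]\le e^\varepsilon\Pr[\mathcal O\mid\text{she does not}]+\delta,$$

and the same holds with the two scenarios exchanged.

A *requirement* $\mathcal A$ is a set of pairs $(F,P)$, and a protocol *meets* $\mathcal A$ if it hides $P$ from $F$ for each pair. Let $\mathcal A_{k,l}$ consist of all pairs in which $F$ comes from a coalition of at most $k$ nodes that does not separate the ends of the route $P$.

**Low overhead.** The *overhead* of a protocol is the least $\omega$ such that

$$\mathbb E\,(x_e(t)-f_e(t))^2\le\omega^2\quad\text{and}\quad\mathbb E\,(y_e(t)-f_e(t))^2\le\omega^2$$

for every fixed payment sequence, every channel $e$ and every round $t$. Section 6.1 converts overhead into locked coins.

## 4 Noisy Settlement

### 4.1 Noise across channels

**Definition 1.** A *shape* is a pair of matrices $B,C\in\mathbb R^{E\times d}$ in which every column of $B$ is a circulation. Its *width* is the largest norm of a row of $B$ or $C$. It *covers* $(F,P)$ if some $\lambda\in\mathbb R^d$ satisfies

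$$\|\lambda\|\le1,\qquad(B\lambda)_F=P_F,\qquad C\lambda=P.\tag{1}$$

Let $\Gamma(\mathcal A)$ be the least width of a shape that covers every pair in $\mathcal A$.

Condition (1) says that a small change in the noise imitates the payment wherever the attacker looks. The image of the unit ball under $\lambda\mapsto((B\lambda)_F,C\lambda)$ is compact and convex. By the separating hyperplane theorem, (1) has a solution if and only if

$$\langle a+b,P\rangle^2\le\|B^\top a+C^\top b\|^2\quad\text{for all }a,b\in\mathbb R^E\text{ with }a\text{ supported on }F.\tag{2}$$

This is a semidefinite constraint on the Gram matrix of the rows of $B$ and $C$. Thus $\Gamma(\mathcal A)^2$ is the value of a semidefinite program with one such constraint per pair, and the value is attained when finite. The program can be exponentially large, so §5 gives an explicit shape.

### 4.2 Noise across time

Eddy uses the binary tree mechanism [6, 8], as Twilight does. Let $h=\lfloor\log_2T\rfloor+1$. The *dyadic intervals* are the sets $\{(i-1)2^j+1,\dots,i2^j\}$ contained in $\{1,\dots,T\}$. Each round lies in at most $h$ of them. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into a family $\mathcal N_t$ of at most $h$ of them.

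Draw an independent standard Gaussian vector $z_I\in\mathbb R^d$ for each dyadic interval $I$, and set $\sigma=\sqrt{2h\ln(2/\delta)}/\varepsilon$. Eddy outputs

$$x(t)=f(t)+\sigma\sum_{I\in\mathcal N_t}Bz_I,\qquad y(t)=f(t)+\sigma\sum_{I\in\mathcal N_t}Cz_I.\tag{3}$$

### 4.3 Running a round

A relay must learn its new balances without learning which part is noise. Eddy therefore relies on the two primitives that Wiser uses for aggregating payments [26].

The first is a private computation. It takes a possibly empty list of payments from each node, keeps $f$ and the $z_I$ secret, gives $x_e(t)$ to the endpoints of $e$, and publishes $y(t)$. Multiparty computation by a committee with an honest majority serves this purpose [4, 22]. Against $k$ corruptions, any $2k+1$ nodes form such a committee.

The second is an atomic update of many channels [1]. A node consents only if its total change is the amount due to it, so the committee is not trusted with funds. A corrupt node can stall a round, and we make no liveness claim.

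## 5 Countering Colluding Relays using a Search Tree

Suppose that $g$ is a path from payer to payee in $G_0-S$. Then $P-g$ is a circulation that agrees with $P$ on every observed channel. We want to write it as $B\lambda$ with $\|\lambda\|\le1$.

**Challenges.** Consider a *fan*: a path of $N$ channels, called the rim, and a hub joined to every rim node. Let the hub be corrupt and let it relay a payment between the two ends of the rim. The only detour is the whole rim.

Conditioned independent noise corresponds to $B=w\Pi$, where $\Pi$ is the orthogonal projection onto circulations. Covering this payment forces $w\ge\sqrt N$. Every channel lies in a triangle, so $\Pi_{ee}\ge1/3$, and the width is at least $\sqrt{N/3}$. Adding noise along the entire rim would repair this example. The difficulty is to serve all coalitions and routes at once without overloading any channel.

**Theorem 1.** *Let $1\le k\le n$ and $L=1+\lceil\log_{4/3}(n/k)\rceil$. For every $G$ and $G_0$,*

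$$\Gamma(\mathcal A_{k,l})\le\sqrt{2l}+6\sqrt k\,L.$$

*A shape that attains this bound can be computed in polynomial time.*

The proof occupies the rest of this section. Fix a depth-first search spanning tree $H$ of $G_0$. Every channel of $G_0$ joins a node to one of its descendants in $H$.

### 5.1 Detours with few tree paths

Removing a hub can break $H$ into very many pieces. A detour needs few of them, by a property of depth-first trees that is familiar from connectivity oracles [3, 17].

**Lemma 1.** *Let $|S|\le k$. Any two nodes in one component of $G_0-S$ are joined in $G_0-S$ by a simple path that consists of at most $2k+1$ disjoint paths of $H$ and at most $2k$ other channels.*

*Proof.* Call a component of $H-S$ *upper* if it contains the parent of a node of $S$, and *lower* otherwise. There are at most $k$ upper components. A lower component contains every child of each of its nodes, and hence every descendant. So no channel of $G_0$ joins two different lower components.

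Take a shortest sequence of components, with consecutive ones joined by a channel of $G_0$, that leads from the first node to the second. No component repeats, and no two lower components are consecutive. The sequence therefore has at most $2k+1$ terms. Cross each component along its tree path. ∎

### 5.2 Tree paths with few segments

The next lemma is an application of tree contraction [19].

**Lemma 2.** *There is a matrix $Q$, whose columns are paths of $H$, with two properties.*

1. *Each row has at most $L$ nonzero entries.*
2. *The sum of any $p$ edge-disjoint directed paths of $H$ equals $Qq$, for a vector $q$ with entries in $\{0,\pm1\}$ of which at most $2p(L-1)+k$ are nonzero.*

*Proof.* We build trees $H_0=H,H_1,\dots,H_{L-1}$. If $H_j$ has one node, let $H_{j+1}=H_j$. Otherwise at least half of its nodes have degree at most two. A tree is bipartite, so among these nodes there is an independent set $U_j$ that contains at least a quarter of all nodes. Obtain $H_{j+1}$ by deleting the leaves in $U_j$ and replacing each other node of $U_j$ by an edge between its two neighbors. By the choice of $L$, the tree $H_{L-1}$ has at most $k$ nodes.

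Each edge of $H_j$ stands for a path of $H$, and for fixed $j$ these paths are edge-disjoint. Give $Q$ one column for each edge of each $H_j$. This proves the first property.

Now take a path in $H_j$. If it has an edge and starts in $U_j$, remove its first edge. If it still has an edge and ends in $U_j$, remove its last edge. Since $U_j$ is independent, what remains either has no edges or has both ends outside $U_j$. In the latter case it is a path of $H_{j+1}$.

Repeating this step splits a path of $H$ into at most $2(L-1)$ columns from the earlier trees and some edges of $H_{L-1}$. Edge-disjoint paths never use the same column, and $H_{L-1}$ has fewer than $k$ edges. This proves the second property. ∎

### 5.3 The shape

*Proof of Theorem 1.* Set

$$\alpha=\sqrt l+\sqrt{2k},\qquad\gamma=\sqrt{6k}\,L,\qquad W=\alpha+\gamma,$$

and form the block matrix

$$D=\Big[\ \sqrt{W\alpha}\ \mathrm{Id}_E\ \ \Big|\ \ \sqrt{W\gamma/L}\ Q\ \Big].$$

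By Lemma 2, each row of $D$ has squared norm at most $W\alpha+W\gamma=W^2$. Let $\Pi$ be the orthogonal projection onto the subspace $\{z:Dz\text{ is a circulation}\}$. The columns of $D\Pi$ are circulations. Its rows are projections of the rows of $D$, so they have norm at most $W$. Define

$$B=\big[\,\sqrt2\,D\Pi\ \big|\ 0\,\big],\qquad C=\big[\,0\ \big|\ \sqrt{2l}\ \mathrm{Id}_E\,\big].$$

This shape has width at most $\sqrt2\,W\le\sqrt{2l}+6\sqrt k\,L$, and it does not depend on the coalition or the route.

Fix $(F,P)\in\mathcal A_{k,l}$, and let $g$ be the detour that Lemma 1 gives between the ends of $P$. By Lemma 2, $g=g_0+Qq$, where

$$\|g_0\|^2\le2k,\qquad\|q\|^2\le(4k+2)(L-1)+k\le6kL.$$

In particular $\|P-g_0\|\le\alpha$. Hence $P-g=D\lambda_0$ for

$$\lambda_0=\left(\frac{P-g_0}{\sqrt{W\alpha}},\ \frac{-q}{\sqrt{W\gamma/L}}\right),\qquad\|\lambda_0\|^2\le\frac{\alpha^2}{W\alpha}+\frac{6kL^2}{W\gamma}=1.\tag{4}$$

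Since $P-g$ is a circulation, $\Pi\lambda_0=\lambda_0$. Put $\lambda=(\lambda_0,\ P/\sqrt l)/\sqrt2$. Then $\|\lambda\|\le1$, $B\lambda=P-g$ and $C\lambda=P$. The detour $g$ vanishes on $F$, so (1) holds. ∎

**Well-connected networks.** The same argument applies to any requirement $\mathcal A$. Suppose that, for every $(F,P)\in\mathcal A$, the effective resistance between the ends of $P$ in $(V,E\setminus F)$ is at most $R$. Take $g$ to be the unit electrical flow there, so that $\|g\|^2\le R$, and take $D=(\sqrt l+\sqrt R)\,\mathrm{Id}_E$. This gives

$$\Gamma(\mathcal A)\le\sqrt2\,(\sqrt l+\sqrt R).\tag{5}$$

## 6 Analysis

### 6.1 Integrity

In (3), $x(t)-f(t)$ is always a circulation. Each noise coordinate is a centered Gaussian, and for a shape of width $w$ its standard deviation is at most

$$\omega=w\sigma\sqrt h=w\,h\sqrt{2\ln(2/\delta)}/\varepsilon.\tag{6}$$

It remains to prevent overdrafts. The *true*, *advertised* and *noiseless* liquidity of a channel, in a given direction, is the initial deposit minus the flow $x$, $y$ and $f$ respectively in that direction.

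**Theorem 2.** *Let $0<\beta<1$ and $\rho=\omega\sqrt{2\ln(4|E|T/\beta)}$. Suppose that each side of each channel starts with at least $\rho$ coins, and that at most $\mu$ coins of payments cross a channel per round. Admit a payment exactly when every hop advertises liquidity at least $\mu+2\rho$. Then, with probability at least $1-\beta$, no channel is ever overdrawn and every payment with noiseless liquidity at least $\mu+3\rho$ on each hop is admitted.*

*Proof.* By the Gaussian tail bound, all $2|E|T$ noise coordinates lie in $[-\rho,\rho]$ except with probability $\beta$. Assume that they do. The claim about admission is then immediate.

A noiseless liquidity can fall only in a round that admits a payment in its direction. Before such a round it is at least $\mu+\rho$, so afterwards it is at least $\rho$. It therefore never drops below $\rho$, and the true liquidity never drops below zero. ∎

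The noise is independent of the payments. It can be drawn in advance and conditioned on the event in this proof, which rules out overdrafts altogether. The conditioning changes the law of the view by at most $\beta$ in total variation, and so adds at most $(1+e^\varepsilon)\beta$ to $\delta$.

### 6.2 Privacy

Let $0<\varepsilon,\delta<1$. We use the standard guarantee of the Gaussian mechanism [9, Theorem A.1]: if $\|\Delta\|\le\varepsilon/\sqrt{2\ln(2/\delta)}$, then a standard Gaussian vector $z$ and its shift $z+\Delta$ are $(\varepsilon,\delta)$-indistinguishable.

**Theorem 3.** *If its shape covers $(F,P)$, then Eddy hides $P$ from $F$.*

*Proof.* Condition on the strategy's random choices and on every $z_I$ with $t_0\notin I$. This fixes the view before round $t_0$, and therefore fixes $m$. At most $h$ of the vectors $z_I$ remain random. Take $\lambda$ from (1) and compare two executions:

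- Alice pays, and the remaining vectors are $z_I$.
- Alice does not pay, and the remaining vectors are $z_I+m\lambda/\sigma$.

For each $t\ge t_0$, exactly one interval in $\mathcal N_t$ contains $t_0$. The shift therefore adds $m(B\lambda)_F=mP_F$ to $x_F(t)$ and $mC\lambda=mP$ to $y(t)$. These are exactly the contributions of Alice's payment. By induction on $t$, the two executions have the same view, and the strategy picks the same other payments in both.

So the views in the two scenarios are one function applied to a standard Gaussian vector and to a shift of it. The shift has norm at most $\sqrt h/\sigma=\varepsilon/\sqrt{2\ln(2/\delta)}$. Apply the Gaussian guarantee and average over the conditioning. ∎

Theorems 1 and 3, together with (6), give our main guarantee.

**Theorem 4.** *Let $1\le k\le n$. On every network, Eddy hides every payment of at most one coin, on a route of at most $l$ hops, from every coalition of at most $k$ nodes that does not separate its payer from its payee. The overhead is at most*

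$$\Big(\sqrt{2l}+6\sqrt k\,\big(1+\lceil\log_{4/3}(n/k)\rceil\big)\Big)\cdot\frac{(1+\log_2T)\sqrt{2\ln(2/\delta)}}{\varepsilon}.$$

The restriction on the coalition cannot be dropped.

**Theorem 5.** *If no path of unobserved channels joins the ends of $P$, then no protocol hides $P$ from $F$, for any finite $\varepsilon$ and any $\delta<1$.*

*Proof.* Let $U$ be the set of nodes that the payer reaches through unobserved channels. The attacker sees every channel leaving $U$, so it knows the net outflow of $x(t_0)$ from $U$. By integrity, this equals the net outflow of $f(t_0)$. When there are no other payments, it is $1$ if Alice pays one coin and $0$ if she does not. ∎

Conversely, (5) and Theorem 3 show that every requirement with no such pair can be met with finite overhead. For a separated payment, Eddy still hides which nodes within the two components were involved.

**Corollary 1.** *Use the shape of Theorem 1 with $\sigma$ doubled, and let $|S|\le k$. Consider two alternative payments of the same amount, at most one coin, in the same round. If their payers share a component of $G_0-S$, and so do their payees, then the resulting views are $(\varepsilon,\delta)$-indistinguishable.*

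*Proof.* Let the routes be $P$ and $P'$. Use Lemma 1 to find $g$ from the first payer to the second, and $g'$ from the first payee to the second. Then $(P-g)-(P'-g')$ is a circulation that agrees with $P-P'$ on $F$. The estimate (4) does not need the two paths to have common ends, so it applies to both terms. We obtain $\lambda$ with $\|\lambda\|\le2$, $(B\lambda)_F=(P-P')_F$ and $C\lambda=P-P'$. The proof of Theorem 3 now applies. ∎

**Indivisible coins.** Suppose that amounts are integers in some smallest unit, and measure flows in that unit. Let $X$ be the circulation added in (3). Its fractional part has integer net outflow at each node. By flow integrality, some $0/1$ flow has the same net outflows. Choose one by a rule that depends only on the fractional part, and add it to $\lfloor X\rfloor$.

The result is an integer circulation within one unit of $X$ on each channel. This rounding commutes with adding integer circulations. For the shape of Theorem 1, the proof of Theorem 3 shifts $X$ by the integer circulation $m(P-g)$. Rounding therefore costs no privacy.

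### 6.3 Users behind a single relay

If Alice's only channel leads to a corrupt relay, Theorem 5 applies to her. She can gain unobserved channels without further on-chain accounts. A *virtual channel* [10, 11] joins two users and is backed by coins locked along a path between them. We model it as an extra edge whose balance only its two users see while it remains open.

**Corollary 2.** *Designate any set of nodes as users, and let $0\le k\le n$. One can add virtual channels, at most $(k+1)(k+2)$ of them over each real channel, so that the following holds while they remain open. Eddy hides every payment between honest users, of at most one coin and $l$ hops, from an attacker that sees all real channels and corrupts at most $k$ users. The overhead on each real or virtual channel is bounded as in Theorem 4, with $\max(k,1)$ in place of $k$.*

*Proof.* Walk around a spanning tree of $G$, crossing each tree channel twice, and order the users by first visit. Join two users by a virtual channel along their tree path whenever their positions differ by at most $k+1$. At most $1+2+\dots+(k+1)$ such pairs span any step of the walk, which gives the stated count.

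Let $G_0$ be the graph of virtual channels. After at most $k$ users are removed, consecutive remaining users are still adjacent. So no two honest users are separated, and Theorem 4 applies to the enlarged network. ∎

Here the committee of §4.3 is drawn from the users. For $k=0$, the corollary protects against collusion by all relays with a shape of width $O(\sqrt l+\log n)$. Each real channel backs at most two virtual channels, which need $\rho$ coins per direction each.

## 7 The Cost of Privacy

A different protocol might use non-Gaussian noise, adapt its noise to the traffic, or reroute payments. None of this reduces the overhead by much, on any network.

**Theorem 6.** *Let $\varepsilon,\delta\ge0$ with $0<\varepsilon+\delta\le1/4$. For every network and every requirement $\mathcal A$, every protocol that meets $\mathcal A$ for $T$ rounds has overhead*

$$\omega\ge\frac{\Gamma(\mathcal A)\,\ln(2T+1)}{72\,(\varepsilon+\delta)}.$$

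*Proof.* See Appendix A. ∎

Compare this with (6) for a shape of width $\Gamma(\mathcal A)$. When $0<\delta\le\varepsilon\le1/8$, the two bounds differ by a factor $O(\sqrt{\log(2/\delta)})$.

When privacy is measured by distinguishing advantage, that is, $\varepsilon=0$ and $\delta\le1/4$, they agree up to an absolute constant. Indeed, a shift of norm $\delta$ moves a standard Gaussian by at most $\delta$ in total variation. So $\sigma=\sqrt h/\delta$ suffices in Theorem 3, and the optimal overhead is $\Theta(\Gamma(\mathcal A)\log(2T)/\delta)$.

We next show how large $\Gamma$ can be.

**Theorem 7.** *Let $2\le l\le n/2$ and $1\le k\le n/3$. Each of the following holds on some network with at most $n$ nodes and $G_0=G$:*

$$\text{(a) }\ \Gamma(\mathcal A_{k,l})\ge\tfrac12\sqrt{\lfloor l/2\rfloor},\qquad\text{(b) }\ \Gamma(\mathcal A_{k,l})\ge\tfrac12\sqrt{k-1},\qquad\text{(c) }\ \Gamma(\mathcal A_{k,l})\ge\tfrac1\pi\ln(2n-3).$$

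*Proof.* See Appendix B. ∎

The worst case of $\Gamma$ thus lies between $\Omega(\sqrt l+\sqrt k+\log n)$ and $O(\sqrt l+\sqrt k\log(2n/k))$. These bounds match when $k$ is constant, when $k$ is proportional to $n$, and when $l\ge k\log^2(2n/k)$. We have not closed the logarithmic gap in the remaining range.

Part (a) is the price of advertising balances. Parts (b) and (c) concern true balances only and use two-hop routes. In those two networks, the deviation is forced on channels that carry none of the payments in question.

## 8 Related Work

Tang et al. prove privacy–utility trade-offs for publishing noisy balances [25], and Twilight achieves differential privacy against probing [7]. Neither hides a payment from the relays that carry it. Anonymous multi-hop locks unlink the locks along a route [18] and leave amounts visible. Bolt provides anonymous channels through a single intermediary [13]. We know of no earlier differential privacy guarantee for the true balances seen by colluding relays in a general PCN.

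Wiser is the closest system [26]. It nets payments by multiparty computation and executes the result atomically, and Eddy adopts this architecture. Wiser's privacy definition compares only inputs that produce identical flows on the attacker's channels. We handle inputs that differ there. Revive [16] and Hide & Seek [2] use circulations to rebalance channels.

Noise that cancels across a graph is used for private averaging in GOPA [23]. Its analysis spreads a change over the honest subgraph, and our bound (5) follows the same idea. For an arbitrary connected honest subgraph, GOPA's guarantee needs pairwise noise whose variance is polynomial in $n$. That costs little in averaging, whereas in a PCN it would be locked capital. Parter and Yogev give low-congestion structures for exchanging secrets around one corrupt node [21]. Their masks are bit strings, so amplitude plays no role.

Our tools have several precedents. The decomposition in Lemma 1 comes from work on vertex failures [3, 17]. Sealfon uses a hierarchy of paths to release distances in trees privately [24]. Theorem 6 adapts lower-bound methods for linear queries: averaging over inputs [5], and recovering a factorization from the covariance of an arbitrary mechanism [12, 20]. Its factor $\log T$ is the known one for a single counter [14]. Our contribution is to the setting in which the noise must conserve money and the attacker sees an unknown part of it.

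## 9 Conclusion

Given private aggregation and atomic updates, a payment can be hidden from colluding relays exactly when the channels they see do not cut its payer off from its payee. Eddy does so on every topology, with overhead that grows as the square root of the number of corrupt relays, up to logarithms. No protocol has a better polynomial dependence on that number. Our results are theoretical, and Eddy updates channels in every round even when nobody pays. Closing the logarithmic gap, and running without network-wide rounds, remain open.

## A Optimality Analysis

We begin with two elementary lemmas.

**Lemma 3.** *If a real random variable $Z$ and its shift $Z+\Delta$ are within total variation distance $1/2$, then $\mathbb EZ^2\ge\Delta^2/8$.*

*Proof.* We may assume $\Delta>0$. By Markov's inequality,

$$\tfrac12\ge\Pr[Z+\Delta\ge\tfrac\Delta2]-\Pr[Z\ge\tfrac\Delta2]\ge\Pr[|Z|<\tfrac\Delta2]\ge1-4\,\mathbb EZ^2/\Delta^2.\qquad∎$$

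**Lemma 4.** *Let $M$ be a positive semidefinite $N\times N$ matrix such that $v^\top Mv\ge(\sum_{i\ge j}v_i)^2$ for all $v\in\mathbb R^N$ and all $1\le j\le N$. Then $\operatorname{tr}M/N\ge(\ln(2N+1)/\pi)^2$.*

*Proof.* Let $A$ be the lower triangular matrix of ones. By the duality used for (2), each column of $A$ is $M^{1/2}$ times a vector of norm at most one. So $A=M^{1/2}K$, where $K$ has Frobenius norm at most $\sqrt N$. The sum of the singular values of a product is at most the product of the Frobenius norms. For $A$, this sum is therefore at most $\sqrt{N\operatorname{tr}M}$.

The singular values of $A$ are $1/\big(2\sin\frac{(2i-1)\pi}{4N+2}\big)$ for $1\le i\le N$; see [14]. Since $\sin\theta\le\theta$, their sum is at least

$$\frac{2N+1}{\pi}\sum_{i=1}^N\frac1{2i-1}\ge\frac N\pi\ln(2N+1).\qquad∎$$

*Proof of Theorem 6.* Assume that $\omega$ is finite. We run the protocol on random payments and build a shape from its errors.

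Put $\tau=\varepsilon+\delta$ and $r=\lfloor1/(4\tau)\rfloor$, so that $r\ge1/(8\tau)$. For $(F,P)\in\mathcal A$, adding one payment on $P$ changes the law of the view by at most $1-e^{-\varepsilon}+\delta\le\tau$ in total variation. Adding $r$ such payments changes it by at most $1/4$.

For each route $P$ that appears in $\mathcal A$ and each round $j$, submit $u_{P,j}$ one-coin payments. The counts are independent and uniform on $\{0,\dots,4r-1\}$. Define

$$\xi(t)=\big(x(t)-f(t),\ y(t)-f(t)\big),\qquad\Sigma=\frac1T\sum_{t=1}^T\mathbb E\,\xi(t)\xi(t)^\top,$$

where the expectation is over the counts and the protocol. Every diagonal entry of $\Sigma$ is at most $\omega^2$.

Fix $(F,P)\in\mathcal A$ and a vector $c=(a,b)$ with $a$ supported on $F$. Let $\theta=\langle a+b,P\rangle$. Fix also $v\in\mathbb R^T$ and a round $j$, and put

$$Z=\sum_tv_t\langle c,\xi(t)\rangle,\qquad\Delta=r\theta\sum_{t\ge j}v_t.$$

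For fixed counts $u$, let $u'$ be obtained by adding $r$ to $u_{P,j}$. Let $f^u$ be the noiseless flow for $u$. The statistic

$$\sum_tv_t\big\langle c,\ (x(t)-f^u(t),\ y(t)-f^u(t))\big\rangle$$

is a function of the view. It equals $Z$ on input $u$, and it equals $Z+\Delta$ on input $u'$. These two laws are therefore within distance $1/4$, and this remains true after averaging over $u$.

The laws of $u$ and $u'$ are themselves within distance $1/4$. So, on the random input, $Z$ and $Z+\Delta$ are within distance $1/2$. Lemma 3 gives $\mathbb EZ^2\ge\Delta^2/8$.

Define the $T\times T$ matrix $M$ by $M_{tt'}=\mathbb E\,\langle c,\xi(t)\rangle\langle c,\xi(t')\rangle$. We have shown that

$$v^\top Mv\ge\frac{r^2\theta^2}{8}\Big(\sum_{t\ge j}v_t\Big)^2\quad\text{for all }v\text{ and }j.$$

After rescaling, Lemma 4 yields the following bound, which is trivial if $\theta=0$:

$$c^\top\Sigma c=\frac{\operatorname{tr}M}{T}\ge\eta^2\theta^2,\qquad\text{where }\eta=\frac{r\ln(2T+1)}{\sqrt8\,\pi}.\tag{7}$$

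Let $B$ and $C$ be the upper and lower halves of $\Sigma^{1/2}/\eta$. By integrity, each $\xi(t)$ lies in the subspace of pairs whose first half is a circulation. The range of $\Sigma^{1/2}$ lies in the same subspace, so $(B,C)$ is a shape. Its width is at most $\omega/\eta$, and (7) is exactly condition (2). Hence

$$\omega\ge\eta\,\Gamma(\mathcal A)\ge\frac{\Gamma(\mathcal A)\ln(2T+1)}{8\sqrt8\,\pi\,\tau}.$$

Since $8\sqrt8\,\pi<72$, the theorem follows. ∎

## B Worst-Case Networks

*Proof of Theorem 7.* In each network, let $(B,C)$ be a shape of width $w$ that covers $\mathcal A_{k,l}$. We identify each channel with its unit vector.

A *chain of $p$ diamonds* has junctions $u_0,\dots,u_p$. For each $i$, two paths of two channels, labeled $+$ and $-$, lead from $u_{i-1}$ to $u_i$ through separate middle nodes. The chain has $3p+1$ nodes. Let $e_{i,\pm}$ be the first channels of these two paths, oriented forward, and put $d_i=e_{i,+}-e_{i,-}$.

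**(a) Long routes.** Take a chain with $p=\lfloor l/2\rfloor$ and no corrupt node. Each $s\in\{\pm1\}^p$ selects a route $P_s$ through the chain. The vector $b=\sum_is_id_i$ satisfies $\langle b,P_s\rangle=p$. Apply (2) with $a=0$ and average over $s$:

$$p^2\le\mathbb E_s\Big\|\sum_is_iC^\top d_i\Big\|^2=\sum_i\|C^\top d_i\|^2\le4pw^2.$$

**(b) Many relays.** We may assume $k\ge2$. Take a chain with $p=k-1$, and add a node $z$ joined to $u_0$ and $u_p$. Let $P$ be the route $u_0\to z\to u_p$, and let $e_0$ be its first channel.

For $s\in\{\pm1\}^p$, corrupt $z$ and the middle node of path $s_i$ in each diamond $i$. These $k$ nodes do not separate $u_0$ from $u_p$. The vector

$$a=e_0+\frac2p\sum_ie_{i,s_i}=\frac1p\sum_i(e_0+e_{i,+}+e_{i,-})+\frac1p\sum_is_id_i$$

is supported on observed channels, and $\langle a,P\rangle=1$. Each triple $e_0,e_{i,+},e_{i,-}$ is a directed cut, so the first sum on the right is orthogonal to every column of $B$. Apply (2) with $b=0$ and average over $s$:

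$$1\le\frac1{p^2}\sum_i\|B^\top d_i\|^2\le\frac{4w^2}{p}.$$

**(c) One hub.** Take a fan with rim nodes $u_0,\dots,u_N$, where $N=n-2$, and corrupt its hub $z$. For $1\le j\le N$, let $P_j$ be the route $u_{j-1}\to z\to u_N$.

For $1\le i\le N$, let $a_i$ be the sum of the channels $u_0\to z,\dots,u_{i-1}\to z$. Then $\langle a_i,P_j\rangle$ is $1$ if $i\ge j$ and $0$ otherwise. These channels form a directed cut together with the rim channel $e_i=(u_{i-1}\to u_i)$, so $B^\top a_i=-B^\top e_i$.

Let $M$ be the Gram matrix of the vectors $B^\top e_i$. Applying (2) to $a=\sum_iv_ia_i$ and $b=0$ gives $v^\top Mv\ge(\sum_{i\ge j}v_i)^2$ for all $v$ and $j$. By Lemma 4,

$$w^2\ge\operatorname{tr}M/N\ge\big(\ln(2n-3)/\pi\big)^2.\qquad∎$$
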